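# The Complexity of Optimal Control Governed by a Random Elliptic PDE with Risk-Averse and Almost Sure State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a linear-quadratic elliptic control problem on the unit cube in dimension at most three. The coefficient is affine in countably many uniform random variables, with Lipschitz modes of size $O(j^{-s})$, $s>1$. The largest pointwise excess of the state over an obstacle is constrained through an arbitrary law-invariant coherent risk measure, and a Slater condition holds. Let $\varphi(p)$ be the risk of the indicator of an event of probability $p$, and let $m(\varepsilon)$ be the least $m$ with $m^{1-2s}\varphi(2^{-m})\le\varepsilon$. Given a routine for the risk of finite distributions, our randomized algorithm finds a feasible $\varepsilon$-optimal control at cost $2^{O(m(\varepsilon))}$. Under the randomized gap exponential time hypothesis, this is optimal in the worst case over the data, up to the constant in the exponent, for every such risk measure. The general lower bound uses a one-sided control constraint. For almost sure state constraints none is needed, and the complexity is $\exp(\Theta(\varepsilon^{-1/(2s-1)}))$.

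**Keywords** Stochastic optimal control · State constraints · Risk measures · A priori error estimates · Computational complexity

## 1 Introduction

Expected values of solutions of elliptic PDEs with random coefficients can be computed at a cost polynomial in the inverse accuracy. This remains true with infinitely many random variables, provided that their influence decays [9]. Shen, Ge and Liu [27] brought the stochastic Galerkin method to optimal control with state constraints. They derived optimality conditions, error estimates and a projection algorithm for the constraint $E[\int_D y\,dx]\ge0$.

A constraint on the mean gives little protection against a large local value of the state in an unfavourable realization. For that purpose one imposes pointwise bounds almost surely, or uses a risk measure such as the conditional value-at-risk (CVaR) [20]. Optimality conditions and regularization for almost sure constraints are treated in [14,15], and numerical methods for a random source term are compared in [13]. For random coefficients, Antil, Dolgov and Onwunta [2] prove convergence of a smoothed penalty method and observe polynomial scaling in tensor-train experiments. Perturbation methods [3,19] approximate the worst case by low-order expansions. On the negative side, robust convex problems can be NP-hard [5], and a reduction from maximum cut appears in an elliptic setting in [23].

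These works do not determine what it costs to solve such a problem to accuracy $\varepsilon$, or how the cost depends on the protection demanded. We answer both questions for the constraint
$$\mathcal R\big[\max_{x\in\bar D}\,(y(x,\xi)-y_b(x))\big]\le0 .$$
Here $\mathcal R$ is any law-invariant coherent risk measure, and the data satisfy Assumptions 2.1 and 2.2. Put $\varphi(p)=\mathcal R[1_A]$ for an event $A$ of probability $p$, and
$$e_m=m^{1-2s}\varphi(2^{-m}),\qquad m_{\mathcal R}(\varepsilon)=\min\{m\ge1:e_m\le\varepsilon\}.\tag{1.1}$$
Our main result is
$$\log(\text{worst-case cost of accuracy }\varepsilon)\asymp m_{\mathcal R}(\varepsilon).\tag{1.2}$$
The upper bound (Theorem 3) needs only a routine for the risk of finite distributions. The lower bound (Theorem 5) assumes the randomized gap exponential time hypothesis, treats the modes as part of the input, and in general uses the control constraint $u\le0$. Some special cases follow.

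| Risk measure | Order of $\log(\text{cost})$ |
|---|---|
| Expectation | $\log(1/\varepsilon)$ |
| CVaR with tail probability $\eta$ | $\min\{\log\frac1{\varepsilon\eta},\ \varepsilon^{-1/(2s-1)}\}$ |
| Entropic value-at-risk at a fixed level | $\varepsilon^{-1/(2s)}$ |
| Essential supremum (almost sure constraint) | $\varepsilon^{-1/(2s-1)}$ |

By comparison, imposing an almost sure constraint at independent samples can require $\exp(c\varepsilon^{-1/(s-1)})$ of them (Remark 6.2). That exponent is unbounded as $s\to1$, while ours stays below one.

The algorithm uses piecewise linear functions of the random variables on $2^{O(m)}$ polytopes, which replace the boxes of [27]. Several known ideas enter. Our nets come from Maurey's empirical method [26], which has been used for nonconvex optimization in [4,7]. Piecewise linearization for that purpose appears in [28]. We also use Bregman diagrams [6], volume algorithms [11,18], ranked samples [22] and stochastic approximation [24]. To our knowledge, the estimate of Theorem 1 and the classification (1.2) are new.

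Section 2 states the model problem. Section 3 constructs the mesh and proves the a priori error estimate. Sections 4 and 5 treat the evaluation of the constraint and the projection algorithm. Section 6 proves the lower bounds.

## 2 Model control problem

### 2.1 Function spaces and notations

Let $D=(0,1)^d$ with $1\le d\le3$, and let $\Gamma=[-1,1]^{\mathbb N}$ carry the uniform product measure $P$. We write $(\cdot,\cdot)$ and $\|\cdot\|_0$ for the inner product and norm of $L^2(D)$. Fix rational numbers $s>1$, $t\ge0$ and $B\ge1$. Unless stated otherwise, positive constants $c,C$ depend only on $d,s,t,B$.

**Assumption 2.1** *The coefficient $a(x,\xi)=a_0(x)+\sum_{j\ge1}\xi_j\psi_j(x)$ satisfies $a\ge1/B$ on $D\times\Gamma$, and*
$$\|a_0\|_{W^{1,\infty}}\le B,\qquad\|\psi_j\|_\infty\le Bj^{-s},\qquad\|\nabla\psi_j\|_\infty\le Bj^t .$$

Finite expansions of any length are included. Put $A(\chi)v=-\nabla\cdot(\chi\nabla v)$, and let $S_\xi$ be the inverse of $A(a(\cdot,\xi))$ with zero Dirichlet data.

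**Lemma 1** *Let $g\in L^2(D)$ and $\chi=a(\cdot,\xi')-a(\cdot,\xi)$. Then $\|S_\xi g\|_{W^{1,6}}\le C\|g\|_0$, and*
$$\|(S_{\xi'}-S_\xi)g\|_\infty\le C\|\chi\|_{L^{24}}\|g\|_0,\tag{2.1}$$
$$\|(S_{\xi'}-S_\xi+S_\xi A(\chi)S_\xi)g\|_\infty\le C\|\chi\|_{L^{24}}^2\|g\|_0.\tag{2.2}$$

*Proof* For positive $a\in C(\bar D)$ and $2\le p<\infty$, the map $A(a):W_0^{1,p}\to W^{-1,p}$ is an isomorphism. This follows from the interior $L^p$ estimates for continuous coefficients [16, Ch. 7], after reflecting the coefficient evenly and the solution oddly across the faces. The coefficients allowed by Assumption 2.1 form a precompact subset of $C(\bar D)$ and are bounded below. Hence their inverses are uniformly bounded.

We have
$$S_{\xi'}-S_\xi=-S_{\xi'}A(\chi)S_\xi,\qquad S_{\xi'}-S_\xi+S_\xi A(\chi)S_\xi=S_{\xi'}A(\chi)S_\xi A(\chi)S_\xi .$$
By Hölder's inequality, $A(\chi)$ maps $W^{1,6}_0$ to $W^{-1,24/5}$ and $W^{1,24/5}_0$ to $W^{-1,4}$, with norms at most $C\|\chi\|_{L^{24}}$. Finally, $L^2\subset W^{-1,6}$ and $W^{1,4}\subset C^{1/4}(\bar D)$. □

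### 2.2 Risk measures

A *law-invariant coherent risk measure* $\mathcal R$ is a monotone, subadditive and positively homogeneous functional on the bounded random variables of a standard atomless probability space. It depends only on the law and satisfies $\mathcal R[X+z]=\mathcal R[X]+z$ for $z\in\mathbb R$. Every such functional satisfies
$$\mathcal R\big[E[X\mid\mathcal G]\big]\le\mathcal R[X]\tag{2.3}$$
for every sub-$\sigma$-algebra $\mathcal G$; see [12, Sect. 4.5] and [17]. In particular $\varphi$ is nondecreasing and $p\le\varphi(p)\le1$. Therefore $e_m$ decreases, and
$$2^{-m}m^{1-2s}\le e_m\le m^{1-2s},\qquad e_{km}\le e_m/k\quad(k\in\mathbb N).\tag{2.4}$$

For example,
$$\mathrm{CVaR}_\eta[X]=\sup\{E[ZX]:0\le Z\le1/\eta,\ E[Z]=1\}$$
has $\varphi(p)=\min\{1,p/\eta\}$. It is the expectation for $\eta=1$ and the essential supremum for $\eta=0$. The entropic value-at-risk [1] is the largest expectation over a relative entropy ball of fixed positive radius. For $q\ge p$, the relative entropy of Bernoulli$(q)$ with respect to Bernoulli$(p)$ lies between $q\log(1/p)-\log2$ and $q\log(1/p)$. Hence $\varphi(2^{-m})\asymp1/m$ in that case. These formulas give the table in Section 1.

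For a probability vector $v$ with positive entries, let $\mathcal R_v(g)$ be the risk of a variable that takes the value $g_i$ with probability $v_i$.

**Lemma 2** *(a) If $0\le W\le\delta$, then $\mathcal R[W]\le2^mE[W]+\delta\varphi(2^{-m})$.*

*(b) If $v,\hat v$ are probability vectors with $\hat v_i\le(1+\omega)v_i$, then $\mathcal R_{\hat v}(g)\le\mathcal R_v(g)+2\omega|g|_\infty$.*

*Proof* (a) The event $A=\{W>2^mE[W]\}$ has probability at most $2^{-m}$, and $W\le2^mE[W]+\delta1_A$.

(b) Put $g'=g+|g|_\infty\ge0$, and let $\hat X$ take the values $g'_i$ with probabilities $\hat v_i$. Since $v\ge\hat v/(1+\omega)$, there is an $X$ taking these values with probabilities $v_i$ that equals $\hat X$ on an event $A$, where $A$ is independent of $\hat X$ and has probability $1/(1+\omega)$. By (2.3),
$$\mathcal R[X]\ge\mathcal R[\hat X1_A]\ge\mathcal R[\hat X]/(1+\omega).$$
The claim follows because $\mathcal R[X]\le2|g|_\infty$. □

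Our algorithm accesses $\mathcal R$ through a *risk routine*. Given rational $v$, $g$ and $\omega>0$, it returns a rational probability vector $\pi$ such that
$$\pi\cdot g\ge\mathcal R_v(g)-\omega|g|_\infty,\qquad\pi\cdot g'\le\mathcal R_v(g')+\omega|g'|_\infty\quad\forall g'.\tag{2.5}$$
Any sufficiently accurate approximation of a subgradient of $\mathcal R_v$ at $g$ will do. For CVaR the routine amounts to sorting. For the entropic value-at-risk it is a one-dimensional search among the weights $\pi_i\propto v_ie^{\lambda g_i}$.

### 2.3 The control problem with constrained state

Let $U_{ad}=\{u\in L^2(D):u_a\le u\le u_b\}$, where the constants $u_a,u_b$ may be infinite. Put
$$y_u(\cdot,\xi)=S_\xi(f+u),\qquad X_u(\xi)=\max_{x\in\bar D}\big(y_u(x,\xi)-y_b(x)\big),\qquad F(u)=\mathcal R[X_u].$$
We consider
$$J^*=\min_{u\in U_{ad},\ F(u)\le0}J(u),\qquad J(u)=\frac12E\|y_u-y_d\|_0^2+\frac\alpha2\|u\|_0^2.\tag{2.6}$$

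**Assumption 2.2** *The functions $f,y_d,y_b$ have $W^{1,\infty}$ norm at most $B$. A constant control $u^0\in U_{ad}$ with $F(u^0)\le-1/B$ is given. The numbers $\alpha>0$ and $u^0$, and any finite control bounds, are fractions with numerator and denominator bounded by $B$.*

Since $F$ is convex and continuous and $J$ is strongly convex, (2.6) has a unique solution $u^*$. Comparison with $u^0$ gives $\|u^*\|_0\le C$.

Let $\varepsilon\in\{2^{-1},2^{-2},\dots\}$. An *$\varepsilon$-solution* is a control $u\in U_{ad}$ with
$$F(u)\le0,\qquad J(u)\le J^*+\varepsilon,$$
listed as a rational piecewise constant function on a uniform grid. Cost means the number of bit operations. An algorithm reads $a_0,\psi_j,f,y_d,y_b$ by asking for $k$ digits of their values at rational points, with $j$ and $k$ written in unary.

**Lemma 3** *For $0<\zeta<1$ there is a uniform grid, with $L^2$ projection $\Pi$ onto piecewise constants, with the following property. For any $\xi$ one can compute, at cost polynomial in $1/\zeta$, a rational finite element solution operator $S_\xi^\zeta$ with*
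$$\|S^\zeta_\xi\Pi g-S_\xi g\|_\infty\le\zeta\|g\|_0\qquad\forall g\in L^2(D).$$

*Proof* By (2.1), truncation after $N$ modes causes an error $CN^{1-s}$, and the remaining $\xi_j$ may be rounded. The truncated coefficient has Lipschitz constant at most $CN^{t+1}$, so its $H^2$ regularity constant is at most $CN^C$.

On a grid of size $h$, replacing $g$ by $\Pi g$ changes the solution by at most $Ch\|g\|_0$ in $H^1$. By Agmon's inequality, the change in $L^\infty$ is at most $CN^Ch^{1/2}\|g\|_0$. The linear finite element error obeys the same bound, by the $L^2$ error estimate and an inverse inequality [8]. Thus $N$ and $1/h$ can be taken polynomial in $1/\zeta$. Quadrature and Gaussian elimination then have polynomial cost. □

Let $G_{x,\xi}\in L^2(D)$ represent the functional $g\mapsto(S_\xi g)(x)$. Then $\|G_{x,\xi}\|_0\le C$, and Lemma 3 provides piecewise constant approximations of it in $L^2$. The lemma also approximates $X_u(\xi)$. Through difference quotients and (2.2), it approximates the derivatives $\partial_{\xi_j}y_u$ as well.

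## 3 Finite element approximation in the probability space

Fix $m\ge1$ and put $\delta=m^{1-2s}$. At cost polynomial in $m$, choose $N$ and rational piecewise constant functions $\tilde\psi_j$, vanishing for $j>N$, such that
$$\|\tilde\psi_j\|_\infty\le Bj^{-s},\qquad\sum_j\|\psi_j-\tilde\psi_j\|_\infty\le\delta .$$
Write $z(\xi)=\sum_j\xi_j\tilde\psi_j$, and fix an integer $r_0\ge B\sum_jj^{-s}$. A *polytope* will mean a subset of $\Gamma$ defined by finitely many rational linear inequalities, strict or not, in $\xi_1,\dots,\xi_N$.

### 3.1 Nets for the random field

**Lemma 4** *For $0<r\le r_0$ there is a set $\mathcal N_r$ of at most $\exp(Cr^{-2/(2s-1)})$ rational combinations of the $\tilde\psi_j$ such that every $z(\xi)$, $\xi\in\Gamma$, is within distance $r$ of $\mathcal N_r$ in $L^{24}(D)$. It can be listed at cost polynomial in this bound and $m$.*

*Proof* Let $n\ge1$, and let $h_j$ be the power of two with $(j/n)^s\le h_j<2(j/n)^s$. Round the $\xi_j$, $j\le N$, independently to neighbouring points $\xi'_j$ of $h_j\mathbb Z$, so that $E[\xi'_j]=\xi_j$. For $j>n$ we have $\xi'_j\in\{0,\pm h_j\}$. This variable is nonzero with probability at most $1/h_j$, and its variance is at most $h_j$.

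For fixed $x$, the variables $(\xi'_j-\xi_j)\tilde\psi_j(x)$ are independent, centred and bounded by $2Bn^{-s}$. Their variances sum to at most
$$B^2\sum_{j\le n}h_j^2j^{-2s}+B^2\sum_{j>n}h_jj^{-2s}\le Cn^{1-2s}.$$
Bernstein's inequality and integration in $x$ give $E\|z(\xi')-z(\xi)\|_{L^{24}}\le Cn^{1/2-s}$. Moreover,
$$E\sum_{j>n,\ \xi'_j\ne0}\log(j/n)\le\sum_{j>n}(n/j)^s\log(j/n)\le Cn .$$
By Markov's inequality, for a suitable integer $C_1$ some realization satisfies both
$$\|z(\xi')-z(\xi)\|_{L^{24}}\le C_1n^{1/2-s},\qquad\prod_{j>n,\ \xi'_j\ne0}\frac jn\le2^{C_1n}.\tag{3.1}$$

We count the possible rounded vectors that satisfy the second inequality. The coordinates $j\le n$ have at most $\prod_{j\le n}5(n/j)^s\le(5e^s)^n$ values. Give a choice of the other coordinates the weight $\prod_{j>n,\ \xi'_j\ne0}(n/j)^2$. Each admissible choice has weight at least $4^{-C_1n}$, and the total weight is at most
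$$\prod_{j>n}(1+2n^2/j^2)\le e^{2n}.$$
Hence there are at most $e^{Cn}$ vectors. Admissibility is preserved when coordinates are set to zero, so a depth-first search lists them efficiently. Now take the least $n$ with $C_1n^{1/2-s}\le r$. □

### 3.2 A polytopal mesh and the a priori error estimate

Voronoi cells in $L^{24}$ need not be convex. We obtain convex elements by refining one scale at a time.

**Theorem 1** *Under Assumption 2.1 one can construct, at cost $2^{Cm}$, a partition of $\Gamma$ into at most $2^{Cm}$ polytopes with the following property. If $\xi$ and $\xi^T$ lie in the same element $T$, then for every $u\in L^2(D)$,*
$$\Big\|y_u(\cdot,\xi)-y_u(\cdot,\xi^T)-\sum_{j\le N}(\xi_j-\xi^T_j)\,\partial_{\xi_j}y_u(\cdot,\xi^T)\Big\|_\infty\le Cm^{1-2s}\|f+u\|_0.\tag{3.2}$$
*The partition depends only on the modes and on $m$.*

*Proof* Put $q=24$. By strict convexity, homogeneity and Taylor's formula, all real $b,b'$ satisfy
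$$c|b-b'|^q\le b^q-b'^q-qb'^{\,q-1}(b-b')\le C(|b|+|b'|)^{q-2}|b-b'|^2.\tag{3.3}$$

Suppose that a polytope $T$ has a centre $z_T$ with $\|z(\xi)-z_T\|_{L^q}\le r$ on $T$. Initially $T=\Gamma$, $z_T=0$ and $r=r_0$. Let $\Psi(z)=\|z-z_T\|_{L^q}^q$. For a small constant $\kappa\in(0,1)$ and each $z_i\in\mathcal N_{\kappa r}$, define the rational affine function
$$\ell_i(\xi)=\Psi(z_i)+\Psi'(z_i)(z(\xi)-z_i).$$
Let $T_i$ consist of those $\xi\in T$ for which $i$ is the first index maximizing $\ell_i(\xi)$. These sets are polytopes and partition $T$.

For $\xi\in T_i$, choose $z_k\in\mathcal N_{\kappa r}$ within distance $\kappa r$ of $z(\xi)$. By (3.3) and Hölder's inequality,
$$c\|z(\xi)-z_i\|_{L^q}^q\le\Psi(z(\xi))-\ell_i(\xi)\le\Psi(z(\xi))-\ell_k(\xi)\le C(3r)^{q-2}(\kappa r)^2.$$
For $\kappa$ small enough, $T_i$ therefore has radius at most $r/2$ about the centre $z_i$.

Repeat this step with $r_l=2^{-l}r_0$ until $r_l\le m^{1/2-s}$. By Lemma 4, the number of elements is at most
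$$\exp\Big(C\sum_lr_l^{-2/(2s-1)}\Big)\le2^{Cm},$$
because the sum is geometric. The number of inequalities and the cost obey bounds of the same form.

On each final element, $\|a(\cdot,\xi)-a(\cdot,\xi^T)\|_{L^{24}}\le2m^{1/2-s}+2\delta$. Thus (2.2) gives (3.2) with the sum taken over all $j$. By (2.1), the terms with $j>N$ contribute at most $C\delta\|f+u\|_0$. □

**Remark 3.1** Boxes of width about $(j/m)^s$ in the first $m$ directions also number $2^{O(m)}$. On these the coefficient can vary by order $m^{1-s}$, and the same argument gives only $m^{2-2s}$ in (3.2).

## 4 Evaluation of the state constraint

Let $\omega$ be the power of two with $2^{-m-1}\delta<\omega\le2^{-m}\delta$. Then $\omega\le e_m$ and $1/\omega\le2^{Cm}$. Fix a rational piecewise constant control $u$ with $\|u\|_0\le U$. In this section constants may also depend on $U$. Lemma 3 gives a computable function $\hat X$ with $|\hat X-X_u|\le\omega$ on $\Gamma$.

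**Lemma 5** *Up to a null set, $\Gamma$ can be partitioned into at most $2^{Cm}$ polytopes $T_i$ of positive measure, on each of which $\hat X$ varies by at most $C\delta$. The cost is polynomial in $2^m$ and the length of $u$.*

*Proof* The functions $y_u(\cdot,\xi)-y_b$ are bounded in $C^{1/4}(\bar D)$. Restricting their maximum to a grid of spacing about $\delta^4$ changes it by at most $C\delta$.

On each element of Theorem 1 with positive measure, find a point $\xi^T$ by linear programming. By (3.2) and Lemma 3, we can compute for each grid point $x$ a rational affine function within $C\delta$ of $y_u(x,\cdot)-y_b(x)$ on that element. Split the element according to the first grid point at which these functions attain their maximum. Then split it according to the value of this maximum, using intervals of length $2^m\omega\in(\delta/2,\delta]$.

Each element yields polynomially many polytopes in $m$, and $\hat X$ varies by at most $C\delta$ on each. Those of measure zero are detected by linear programming and discarded. □

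We use the following result of [11,18]. For a rational polytope of positive volume, and at cost polynomial in its description length and $1/\zeta$, a randomized algorithm can:

- compute the volume within a factor $1\pm\zeta$, with failure probability at most $\zeta$;
- draw a point whose law is within $\zeta$ of the uniform law in total variation.

Points are needed only to the finite precision used in Lemma 3, and coordinates beyond $N$ are drawn independently. Our whole algorithm makes at most $2^{Cm}$ such calls. We analyse it as if the samples were exact and the volume estimates never failed. With $\zeta=2^{-C'm}$ and $C'$ large, this changes its success probability by less than $1/20$.

The following procedure produces a random scenario $\xi^\sharp$. Put $v_i=P(T_i)$ and $M=2^{4m}$.

**Table 1: Sampling a scenario**

> **Step 1.** Compute a probability vector $\hat v$ with $(1+\omega)^{-1}\le\hat v_i/v_i\le1+\omega$.
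>
> **Step 2.** In each $T_i$ draw $M$ independent uniform points. Let $g_{i1}\le\dots\le g_{iM}$ be their values under $\hat X$.
>
> **Step 3.** Apply the risk routine to the values $g_{ir}$ and probabilities $\hat v_i/M$, with tolerance $\omega$. Draw a pair $(i,r)$ from the resulting vector $\pi$.
>
> **Step 4.** Draw $M$ fresh uniform points in $T_i$ and order them by $\hat X$, breaking ties by order of drawing. Return the $r$-th point as $\xi^\sharp$.

**Theorem 2** *For every bounded measurable $Y$ on $\Gamma$,*
$$E[Y(\xi^\sharp)]\le\mathcal R[Y]+3\omega\|Y\|_\infty.\tag{4.1}$$
*Moreover,*
$$E[X_u(\xi^\sharp)]\ge F(u)-Ce_m.\tag{4.2}$$

*Proof* Condition on Steps 1 and 2. Consider an auxiliary experiment in which $(I,R)$ equals $(i,r)$ with probability $p_{ir}=v_i/M$, and $\Xi$ is then produced by Step 4. Since the rank is uniform, $\Xi$ has law $P$.

Put $\bar Y_{ir}=E[Y(\Xi)\mid I=i,R=r]$. By (2.5), Lemma 2(b) and (2.3),
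$$E[Y(\xi^\sharp)]=\pi\cdot\bar Y\le\mathcal R_p(\bar Y)+3\omega\|Y\|_\infty\le\mathcal R[Y]+3\omega\|Y\|_\infty .$$
This proves (4.1).

Now take $Y=\hat X$ and put $W=|\hat X(\Xi)-g_{IR}|$. Then $|\bar Y_{IR}-g_{IR}|\le E[W\mid I,R]$ and $\mathcal R[\hat X]\le\mathcal R_p(g)+\mathcal R[W]$. Using (2.5), Lemma 2(b) and (2.3) again,
$$\begin{aligned}\pi\cdot\bar Y&\ge\pi\cdot g-\pi\cdot|\bar Y-g|\\&\ge\mathcal R_p(g)-\mathcal R[W]-C\omega\\&\ge\mathcal R[\hat X]-2\mathcal R[W]-C\omega.\end{aligned}\tag{4.3}$$

By Lemma 5, $W\le C\delta$. To bound its mean, let $g'_{i1}\le\dots\le g'_{iM}$ be the values of a fresh sample in $T_i$. Let $H_i,H'_i$ be the empirical distribution functions of the two samples. Then
$$\frac1M\sum_r|g_{ir}-g'_{ir}|=\int_{\mathbb R}|H_i-H'_i|.$$
The integrand vanishes outside a fixed interval of length $C\delta$. At each point, its expectation over both samples is at most $M^{-1/2}$. Hence the mean of $W$, averaged also over Step 2, is at most $C\delta2^{-2m}$.

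By Lemma 2(a), the average of $\mathcal R[W]$ is at most $C\delta(2^{-m}+\varphi(2^{-m}))\le Ce_m$. Averaging (4.3) and using $|\hat X-X_u|\le\omega$ proves (4.2). □

Let $\hat F(u)$ be the average of $\hat X(\xi^\sharp)$ over $\omega^{-2}$ independent runs. Its bias is at most $Ce_m$ by Theorem 2, and its standard deviation is at most $C\omega$. Thus
$$E|\hat F(u)-F(u)|\le Ce_m.\tag{4.4}$$

## 5 A projection algorithm

Fix an integer $\Lambda\ge\max\{1,BJ(u^0)\}$ that depends only on $d,s,t,B$. Put $\Phi(u)=J(u)+\Lambda F(u)_+$.

**Lemma 6** *Let $u\in U_{ad}$ and $\min\{1,BF(u)_+\}\le\theta\le1$. Then $(1-\theta)u+\theta u^0$ is feasible and has objective value at most $J(u)+\theta\Lambda/B$. In particular, $\Phi\ge J^*$ on $U_{ad}$.*

*Proof* By convexity, the constraint value is at most $(1-\theta)F(u)-\theta/B\le0$. Since $J\ge0$, the objective value is at most $J(u)+\theta J(u^0)$. For the last assertion, take the smallest allowed $\theta$. □

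Let $\mathbb P$ be the projection onto $U_{ad}$, which acts by pointwise truncation.

**Table 2: Algorithm**

> **Step 1.** Set $u_0=u^0$ and $K=\omega^{-2}$. Perform Steps 2–4 for $k=0,\dots,K-1$.
>
> **Step 2.** Compute $\hat F(u_k)$. Set $\lambda_k=\Lambda$ if it is positive, and $\lambda_k=0$ otherwise.
>
> **Step 3.** Independently draw $\xi$ from $P$ and $\xi^\sharp$ from Table 1 for $u_k$. Find $x^\sharp$ at which $y_{u_k}(\cdot,\xi^\sharp)-y_b$ is within $\omega$ of its maximum.
>
> **Step 4.** On a fixed grid and with fixed precision, compute a piecewise constant $d_k$ within $\omega$, in $L^2$, of
> $$\alpha u_k+S_\xi(y_{u_k}(\cdot,\xi)-y_d)+\lambda_kG_{x^\sharp,\xi^\sharp}.$$
> Set $u_{k+1}=\mathbb P(u_k-\omega d_k)$.
>
> **Step 5.** Let $\bar u=K^{-1}\sum_{k<K}u_k$ and $\theta=\min\{1,B(\hat F(\bar u)+\varepsilon/(4\Lambda))_+\}$. Return $(1-\theta)\bar u+\theta u^0$.

**Theorem 3** *Let Assumptions 2.1 and 2.2 hold, and let $\mathcal R$ be a law-invariant coherent risk measure with a risk routine. With probability at least $9/10$, an $\varepsilon$-solution of (2.6) can be computed using at most*
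$$2^{Cm_{\mathcal R}(\varepsilon)}$$
*bit operations and calls of the routine. The constant $C$ does not depend on $\mathcal R$. If the routine runs in time polynomial in its input length and inverse tolerance, the total running time is $2^{O(m_{\mathcal R}(\varepsilon))}$.*

*Proof* Take $m$ large enough that $\omega(\alpha+\|S_\xi\|^2)\le1$ for all $\xi$, where $S_\xi$ is regarded as a self-adjoint operator on $L^2$. The vector $d_k-(\alpha+S_\xi^2)(u_k-u^0)$ is bounded independently of $u_k$. Hence
$$\|u_{k+1}-u^0\|_0\le(1-\omega\alpha)\|u_k-u^0\|_0+C\omega .$$
It follows that all $u_k$ and $d_k$ are bounded by a constant, so Section 4 applies uniformly.

By the choice of $x^\sharp$,
$$(G_{x^\sharp,\xi^\sharp},u_k-u^*)\ge X_{u_k}(\xi^\sharp)-X_{u^*}(\xi^\sharp)-\omega .$$
Apply (4.2) to the first term and (4.1) to the second. Since $F(u^*)\le0$, the expectation of the left side given $u_k$ and $\lambda_k$ is at least $F(u_k)-Ce_m$. We also have
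$$\lambda_kF(u_k)\ge\Lambda F(u_k)_+-\Lambda|\hat F(u_k)-F(u_k)|.$$
The first two terms in Step 4 have mean $J'(u_k)$. By convexity of $J$ and (4.4),
$$E[(d_k,u_k-u^*)\mid u_k]\ge\Phi(u_k)-J^*-Ce_m.\tag{5.1}$$

The projection is nonexpansive, so
$$\|u_{k+1}-u^*\|_0^2\le\|u_k-u^*\|_0^2-2\omega(d_k,u_k-u^*)+C\omega^2.$$
Summing over $k$ and using (5.1) and the convexity of $\Phi$, we obtain
$$E[\Phi(\bar u)-J^*]\le\frac C{K\omega}+C\omega+Ce_m\le Ce_m .$$

Suppose that $e_m\le\kappa\varepsilon$ for a sufficiently small constant $\kappa$. Since $\Phi(\bar u)\ge J^*$, Markov's inequality and (4.4) show that, with probability at least $19/20$,
$$\Phi(\bar u)\le J^*+\varepsilon/2,\qquad|\hat F(\bar u)-F(\bar u)|\le\varepsilon/(4\Lambda).$$
On this event, Lemma 6 shows that the output is feasible and has objective value at most $\Phi(\bar u)+\varepsilon/2\le J^*+\varepsilon$. The sampling errors discussed in Section 4 cost at most another $1/20$ in probability.

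It remains to choose $m$. Applied to a two-point law with tolerance $2^{-k-2}$, the risk routine gives an estimate $\hat e_k\in[e_k/2,3e_k/2]$. The first $k$ with $\hat e_k\le3\varepsilon/2$ satisfies $k\le m_{\mathcal R}(\varepsilon)$ and $e_k\le3\varepsilon$. By (2.4), a large fixed multiple $m$ of $k$ has $e_m\le\kappa\varepsilon$.

All loop lengths, input lengths and inverse tolerances are at most $2^{Cm}$. Only $O(m)$ digits of each entry of $\pi$ need be read to sample from it within total variation $2^{-C'm}$. This proves the cost bound. □

## 6 Lower bounds

### 6.1 The complexity hypothesis

In the *gap cut problem* with constants $\Delta\in\mathbb N$ and rational $\gamma\in(0,1)$, the input is a loopless multigraph with $n$ vertices and degrees at most $\Delta$, together with an integer $0\le k\le\Delta n/2$. Its maximum cut is promised to be *small*, meaning at most $k$, or *large*, meaning at least $k+\gamma n$. The task is to decide which.

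**Assumption 6.1** *For some $\Delta,\gamma$ and $c_0>0$, no randomized algorithm solves the gap cut problem in time $O(2^{c_0n})$ with error probability at most $1/3$.*

The randomized gap exponential time hypothesis [10,21] asserts an exponential lower bound for distinguishing satisfiable 3-CNF formulas with linearly many clauses from those in which every assignment violates a fixed fraction of the clauses. It implies Assumption 6.1 through the linear-size reductions of [25]. Only Theorem 5 uses this assumption.

### 6.2 A family of explicit states

In this section $n$ is large. Constants in the construction depend only on $d,s,\Delta,\gamma$.

Let $x_0$ be the centre of $D$ and put $\varrho(x)=32|x-x_0|^2$. Then $\varrho\ge8$ on $\partial D$. Number the edges $e=1,2,\dots$, and let $i_e,j_e$ be the endpoints of $e$. Define
$$\chi(\tau,\xi)=n^{-s}1_{[2,3]}(\tau)\sum_e(\xi_{i_e}-\xi_{j_e})\sin(2\pi e\tau),\qquad a(x,\xi)=1+\chi(\varrho(x),\xi).$$
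There are $n$ modes, with $\|\psi_j\|_\infty\le\Delta n^{-s}$ and $\|\nabla\psi_j\|_\infty\le Cn^{1-s}$. Also $|\chi|\le\Delta n^{1-s}\to0$. Thus Assumption 2.1 holds with $t=0$ and a fixed $B$.

Fix a $C^3$ rational spline $Y$ with $Y'=-1$ on $[2,3]$ and $Y=0$ on $[4,\infty)$. Put $\bar y=Y\circ\varrho$ and $f=A(1)\bar y$. The state for $u=0$ is exactly
$$y_0(x,\xi)=\bar y(x)+\int_{\varrho(x)}^\infty\Big(\frac1{1+\chi(\tau,\xi)}-1\Big)d\tau.\tag{6.1}$$
Indeed, this function vanishes on $\partial D$ and satisfies $a\nabla y_0=\nabla\bar y$.

For $\varrho\ge3$ the state is deterministic. For $\varrho\le2$ it equals $\bar y+Z(\xi)$. Since $\chi$ has mean zero and the sines are orthogonal,
$$Z(\xi)=\int_2^3\frac{\chi^2}{1+\chi}\,d\tau=2n^{-2s}\big(Q(\xi)+o(n)\big),\qquad Q(\xi)=\frac14\sum_e(\xi_{i_e}-\xi_{j_e})^2,\tag{6.2}$$
uniformly in $\xi$ and in the graph. Set
$$\sigma=2n^{-2s}(k+\gamma n/4),\qquad\beta=\gamma n^{1-2s}/2 .$$

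**Lemma 7** *If the cut is small, then $Z\le\sigma$ on $\Gamma$. If it is large, then $Z\ge\sigma+\beta$ on an event $A$ with $P(A)\ge2^{-C_0n}$.*

*Proof* The error term in (6.2) is at most $\gamma n/4$ for large $n$. The convex function $Q$ attains its maximum at a sign vector $\xi^*$, and this maximum is the maximum cut. This proves the first assertion.

For the second, put $\zeta=\gamma/(4\Delta)$ and $A=\{\xi:\xi_i\xi_i^*\ge1-\zeta\text{ for }i\le n\}$. Then $P(A)=(\zeta/2)^n$. On $A$, each edge of the maximum cut contributes at least $1-2\zeta$ to $Q$. There are at most $\Delta n/2$ edges, so $Q\ge k+3\gamma n/4$. □

Let $H$ equal $\sigma$ on $[0,1]$, $1$ on $[2,3]$, $0$ on $[4,5]$ and $1$ on $[6,\infty)$, with linear interpolation in between. Take the obstacle $y_b=\bar y+H\circ\varrho$. By (6.1),
$$X_0(\xi)=(Z(\xi)-\sigma)_+.\tag{6.3}$$

Fix rational spline probability densities $\nu_1$ and $\nu_2$ that are Lipschitz and supported in $\{\varrho\le1\}$ and $\{4\le\varrho\le5\}$, respectively. Then
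$$(\nu_1,y_0-y_b)=Z-\sigma,\qquad(\nu_2,y_0-y_b)=0.\tag{6.4}$$
Finally, put $w(x)=\prod_{i=1}^dx_i(1-x_i)$.

**Lemma 8** *For every $\xi$ we have $S_\xi1\ge cw$ and $0\le S_\xi\nu_i\le Cw$. The control $u^0=-1$ satisfies $X_{u^0}\le-c$ on $\Gamma$.*

*Proof* By (2.1), $S_\xi1$ converges uniformly to $A(1)^{-1}1$ as $n\to\infty$. The limit is positive on the compact set $D_0=\{\varrho\le6\}$. Together with Lemma 1 and the maximum principle, this gives the bounds on $D_0$.

Outside $D_0$ we have $a=1$, $\nu_i=0$ and $0\le A(1)w\le2$. Thus $S_\xi1-cw$ and $Cw-S_\xi\nu_i$ are superharmonic there if $c\le1/2$. The maximum principle extends the bounds to $D$.

Lastly, $y_{u^0}-y_b=y_0-y_b-S_\xi1$. By (6.3), this is at most $o(1)-c$ on $D_0$. It is at most $-1$ elsewhere. □

### 6.3 Optimality of the algorithm

**Theorem 4** *There are constants $L\in\mathbb N$, $C_2$ and $B_0$ such that, for large $n$, the data above can be completed to satisfy Assumptions 2.1 and 2.2 with $B=B_0$ and $t=0$ in either of the following ways.*

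*(a) $U_{ad}=\{u\le0\}$. For every law-invariant coherent $\mathcal R$ and every $\varepsilon$-solution $u$, a small cut implies $(w,|u|)\le C_2\varepsilon$. If $m_{\mathcal R}(\varepsilon)>Ln$, a large cut implies $(w,|u|)>C_2\varepsilon$.*

*(b) $U_{ad}=L^2(D)$. If $\mathcal R=\mathrm{CVaR}_\eta$ with $0\le\eta\le2^{-Ln}$, a small cut implies $J^*\le J(0)$, and a large cut implies $J^*\ge J(0)+\beta/2$.*

*Proof* Lemma 8 gives the Slater condition for every $\mathcal R$. If the cut is small, then $u=0$ is feasible by (6.3), and so $J^*\le J(0)$.

(a) Take $\alpha=1$ and a fixed constant $y_d\ge1+\sup_{x,\xi}y_0(x,\xi)$. By the maximum principle and Lemma 8,
$$J'(0)=E[S_\xi(y_0-y_d)]\le-cw .$$
Hence $J(u)\ge J(0)+c(w,|u|)$ for $u\le0$. This proves the assertion for a small cut.

For a large cut, bound the maximum over $x$ from below by the averages against $\nu_1$ and $\nu_2$. By (6.4), self-adjointness of $S_\xi$, and Lemmas 7 and 8,
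$$X_u\ge(Z-\sigma)_+-C(w,|u|)\ge\beta1_A-C(w,|u|).$$
Feasibility gives $(w,|u|)\ge c\beta\varphi(2^{-C_0n})$. For $L\ge C_0$, the right side is at least $cL^{2s-1}e_{Ln}$. Since $m_{\mathcal R}(\varepsilon)>Ln$ means $e_{Ln}>\varepsilon$, it suffices to take $L$ large.

(b) Take $y_d=\bar y+\nu_1$ and put $p=A(1)^{-1}\nu_1$. Orthogonality bounds both $\|\chi(\cdot,\xi)\|_{L^2(2,3)}$ and $\|a-1\|_0$ by $C\sqrt\beta$. Thus (6.1) gives $\|y_0-\bar y\|_\infty\le C\sqrt\beta$. For $g\in L^2(D)$, the $W^{1,4}$ bounds from Lemma 1 give
$$|(S_\xi\nu_1-p,g)|=\Big|\int_D(a-1)\nabla p\cdot\nabla S_\xi g\,dx\Big|\le C\sqrt\beta\,\|g\|_0 .$$
Consequently $\|J'(0)+p\|_0\le C\sqrt\beta$, with $C$ independent of $\alpha$.

If the cut is large and $u$ is feasible, then $P(A)\ge\eta$ implies
$$0\ge E[X_u\mid A]\ge\beta+(p,u)-C\sqrt\beta\,\|u\|_0 .$$
By strong convexity,
$$J(u)-J(0)\ge\beta-C\sqrt\beta\,\|u\|_0+\frac\alpha2\|u\|_0^2\ge\Big(1-\frac{C^2}{2\alpha}\Big)\beta .$$
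Choose an integer $\alpha\ge C^2$. Finally, take $B_0$ large enough for both constructions. □

**Theorem 5** *Let Assumption 6.1 hold, and let $s>1$, $1\le d\le3$, $t\ge0$ and $B\ge B_0$. There is $c>0$ such that the following holds for randomized algorithms that compute $\varepsilon$-solutions with probability at least $9/10$, for all $\varepsilon$ and all data satisfying Assumptions 2.1 and 2.2.*

*(a) For every law-invariant coherent $\mathcal R$, no such algorithm has running time $O(2^{cm_{\mathcal R}(\varepsilon)})$, even if $U_{ad}$ is restricted to $\{u\le0\}$.*

*(b) For $U_{ad}=L^2(D)$, no such algorithm treats almost sure constraints in time $O(\exp(c\varepsilon^{-1/(2s-1)}))$. Nor does one treat $\mathrm{CVaR}_\eta$, for all $\eta\in\{2^{-1},2^{-2},\dots\}$, in time $\eta^{-c}$ times a polynomial in $1/\varepsilon$.*

*Proof* Queries about the data of Theorem 4 can be answered in time polynomial in $n$ and the length of the query.

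(a) Let $i_*$ be the least $i$ with $2^{-i}<e_{Ln}$. By (2.4), $i_*\le Cn$ and $2^{-i_*}\ge e_{Ln}/2\ge e_{2Ln}$. Thus
$$Ln<m_{\mathcal R}(2^{-i_*})\le2Ln .$$

Suppose that the algorithm exists. For each $1\le i\le Cn$, run it $n$ times with $\varepsilon=2^{-i}$ on the data of Theorem 4(a). Abort a run once it exceeds the time bound $O(2^{2cLn})$ that is valid for $i=i_*$. Declare the cut large if, for some $i$, more than half of the runs return a control with $(w,|u|)>C_22^{-i}$.

For a small cut, each run does so with probability at most $1/10$. For a large cut, each run with $i=i_*$ does so with probability at least $9/10$. Hence the error probability tends to zero. The total time is polynomial in $n$ and $2^{2cLn}$, which contradicts Assumption 6.1 for small $c$.

(b) Use the data of Theorem 4(b), with $\eta=0$ or $\eta=2^{-Ln}$ and with $\beta/8<\varepsilon\le\beta/4$. For an $\varepsilon$-solution $u$, the difference $J(u)-J(0)$ is at most $\beta/4$ for a small cut and at least $\beta/2$ for a large one. Also $\|u\|_0\le C$.

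By Lemma 3 and Monte Carlo sampling, this difference can be estimated within $\beta/16$, with probability $9/10$, in time polynomial in $n$ and the length of $u$. Since $\varepsilon^{-1/(2s-1)}\le Cn$, either of the stated running times contradicts Assumption 6.1 for small $c$. □

The next two remarks need no complexity hypothesis.

**Remark 6.1** The number of elements in Theorem 1 is optimal, up to the constant in the exponent, among partitions into convex sets. Use (6.1) with
$$\chi=n^{-s}1_{[2,3]}(\tau)\sum_{j\le n}\xi_j\sin(2\pi j\tau).$$
The Hessian of $Z$ in $\xi_1,\dots,\xi_n$ is at least $n^{-2s}/8$ times the identity. Suppose that $Z$ is within $\kappa n^{1-2s}$ of an affine function on a convex set. Comparing two points with their midpoint shows that the set has Euclidean diameter at most $(128\kappa n)^{1/2}$ in these variables. For small $\kappa$ its probability is at most $2^{-n}$, so at least $2^n$ elements are needed.

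**Remark 6.2** Let $a(\xi)=a_0+\sum_j\xi_jj^{-s}$ be constant in space, with minimum $a_{\min}>0$, and let $y_b=1$. The almost sure constraint reads $\max_xA(1)^{-1}(f+u)\le a_{\min}$. Imposing it only at independent samples replaces $a_{\min}$ by the smallest sampled coefficient. Since $E[e^{-n^sj^{-s}(1+\xi_j)}]\le1/2$ for $j\le n$, Markov's inequality gives
$$P\big(a-a_{\min}\le n^{1-s}/2\big)\le(\sqrt e/2)^n .$$
Thus, for small $\varepsilon$, at least $\exp(c\varepsilon^{-1/(s-1)})$ samples are needed to get the bound right within $\varepsilon$ with probability $1/2$.

## 7 Conclusions

For the model problem (2.6), the worst-case cost depends on the risk measure only through the risk it assigns to rare events, up to the constant in the exponent and under Assumption 6.1. Piecewise linear approximation on a polytopal mesh in the probability space attains this cost for all law-invariant coherent risk measures with a risk routine. Under the same assumption, no higher polynomial degree or other discretization can improve its order. The constants are large and have not been optimized. The results do not identify the best algebraic rate in the polynomial cases, and they do not exclude faster methods for particular random fields.
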